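# Convergence and Cycling of the Newton-PGSS Method for Quadratic Systems with Saddle Point Jacobian Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** The preconditioned generalized shift-splitting (PGSS) iteration converges for all positive shifts when the saddle point matrix has a positive definite leading block and a full-rank off-diagonal block. We ask whether the outer Newton-PGSS iteration must converge if it stays in a compact part of a convex domain on which the Jacobian has this form. For quadratic systems, the answer is yes with one inner sweep and no with any larger fixed number of sweeps. With one sweep, the weighted step lengths never increase and every such orbit converges linearly to a solution, for all positive shifts and with no smallness assumption. A level set condition guarantees that the orbit stays in such a compact set. Conversely, consider the inner solvers whose error propagator is a real holomorphic function of the scaled Jacobian, of modulus less than one on the right half-plane. We prove that a single PGSS sweep is the only one with this convergence property. Every other one, including the exact solve, has a 3-cycle on a quadratic system with four unknowns. The property also fails for the modified Newton-PGSS method and for cubic systems.

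## 1. Introduction

We consider the nonlinear system

$$F(x)=0,\qquad x\in\mathbb D\subset\mathbb R^{n+m},\tag{1}$$

where $\mathbb D$ is open and convex and the Jacobian has the saddle point form

$$F'(x)=\begin{pmatrix}A(x)&B(x)\\-B(x)^T&0\end{pmatrix}.\tag{2}$$

Here $A(x)\in\mathbb R^{n\times n}$ is positive definite, not necessarily symmetric, and $B(x)\in\mathbb R^{n\times m}$ has full column rank. We are mainly interested in quadratic $F$. Examples are the optimality conditions of quadratic programs with quadratic equality constraints and Galerkin discretizations of the steady Navier–Stokes equations.

Inexact Newton methods [2] solve each Newton equation approximately by an inner iteration. Xiao, Wu and Zhang [1] chose the PGSS iteration [3–5] for this purpose, and introduced the Newton-PGSS and modified Newton-PGSS methods. Their reason was that PGSS converges for all positive shifts on every matrix of the form (2). Their convergence statements, like those for Newton-HSS [6] and other Newton-iterative methods [7], require a good initial guess and sufficiently many inner sweeps.

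This leaves a basic question open. Suppose that the iterates stay in a compact subset of $\mathbb D$, so that every inner iteration is convergent. *Must the outer iteration converge?* One might expect accurate inner solves to help. For quadratic systems we prove the opposite.

1. With **one** sweep per outer step, every such orbit converges linearly, for all positive shifts (Theorem 1). A level set condition ensures that the orbit stays in a compact subset of $\mathbb D$ (Theorem 2).
2. Among the inner solvers given by a real holomorphic function of the scaled Jacobian with modulus less than one on the right half-plane, a single PGSS sweep is the **only** one with this property (Theorem 3).
3. There is one quadratic system on which one sweep converges from every point of $\mathbb D$, while Newton's method and every fixed number $l\ge2$ of sweeps have 3-cycles in $\mathbb D$ (Example 1).

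Nonlocal convergence of Newton-type methods is usually obtained by damping [8] or by small initial pseudo-time steps [9]. The closest result for undamped iterations that we know is due to Hundsdorfer [10]. He gave necessary and sufficient conditions for the error of a Rosenbrock method to be nonincreasing, and deduced global convergence of some modifications of Newton's method. We control the step length instead of the error, and need no restriction on the size of $F''$.

Our starting observation is that one-sweep Newton-PGSS, applied to a quadratic system, is Kahan's discretization [11] of $\Omega\dot x=-F(x)$, where $\Omega$ is the shift matrix. The identity in Lemma 3 is the known time symmetry of that discretization [12, (7) and (8)]. Kahan's method has been studied mainly for its conservation properties [12], and it is known to preserve the local stability of equilibria (see [13]). To our knowledge, its nonlocal convergence for systems of type (2) and the characterization in Theorem 3 are new.

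Section 2 reviews the PGSS iteration, and Section 3 describes the one-sweep method. Sections 4 and 5 contain its nonlocal and semilocal convergence analysis. Section 6 treats other inner solvers and the modified method. Examples and conclusions follow in Sections 7 and 8.

## 2. Preliminaries

Let $\alpha,\beta>0$ and $\Omega=\operatorname{diag}(\alpha I_n,\beta I_m)$. We write $\|\cdot\|$ for the Euclidean norm and put $\|\xi\|_\Omega=\|\Omega^{1/2}\xi\|$.

**Assumption 1.**

(A1) The saddle point condition: $\mathbb D$ is open and convex. For every $x\in\mathbb D$, the Jacobian has the form (2), $A(x)+A(x)^T$ is positive definite, and $B(x)$ has full column rank.

(A2) The quadratic condition: each component of $F$ is a polynomial of degree at most two.

By (A2), $F'$ is affine, $F''$ is a constant symmetric bilinear map, and

$$F(y)-F(x)=\tfrac12\big(F'(x)+F'(y)\big)(y-x)=F'\big(\tfrac{x+y}2\big)(y-x).\tag{3}$$

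**The PGSS Iteration Method [4, 5].** For the linear system $F'(x)d=r$, one sweep is

$$(\Omega+F'(x))\,d_{j+1}=(\Omega-F'(x))\,d_j+2r.\tag{4}$$

The matrix $\Omega+F'(x)$ is positive definite, hence nonsingular, and the iteration matrix is

$$M(x)=(\Omega+F'(x))^{-1}(\Omega-F'(x)).$$

The *scaled system* is $\hat F(\hat x)=\Omega^{-1/2}F(\Omega^{-1/2}\hat x)$, where $\hat x=\Omega^{1/2}x$. It satisfies Assumption 1 with blocks $A/\alpha$ and $B/\sqrt{\alpha\beta}$. Scaling turns $\Omega$ into $I$ and $\|\cdot\|_\Omega$ into $\|\cdot\|$, so we may take $\Omega=I$ in proofs.

**Lemma 1.** *Assume (A1). Let $x\in\mathbb D$ and $\xi_1=M(x)\xi_0$, and put $y=(\xi_0+\xi_1)/2=(y_1,y_2)\in\mathbb R^n\times\mathbb R^m$. Then*

$$\xi_0=y+\Omega^{-1}F'(x)y,\qquad \xi_1=y-\Omega^{-1}F'(x)y,\qquad \|\xi_0\|_\Omega^2-\|\xi_1\|_\Omega^2=4y_1^TA(x)y_1.\tag{5}$$

*In particular, $\|M(x)\|_\Omega\le1$.*

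*Proof.* The definition of $M(x)$ gives $\Omega(\xi_0-\xi_1)=2F'(x)y$, which yields the first two formulas. Taking the inner product with $2y$ gives the third. ∎

**Remark 1.** For $0\ne w\in\mathbb R^m$, the matrix $M(x)$ maps $(B(x)w/\alpha,\,w)$ to $(-B(x)w/\alpha,\,w)$. Hence the condition $\|M(x)\|<1$ used in [1] never holds in the Euclidean norm or in the $\Omega$-norm. Two sweeps do contract in the $\Omega$-norm. For a fixed matrix, this is an instance of hypocontractivity [14]. We need a version for two different Jacobians.

For a compact convex set $\mathbb K\subset\mathbb D$, define the positive constants

$$\mu=\min_{\mathbb K}\frac{\lambda_{\min}(A+A^T)}{2\alpha},\quad a=\max_{\mathbb K}\frac{\|A\|}{\alpha},\quad \sigma=\min_{\mathbb K}\frac{\sigma_{\min}(B)}{\sqrt{\alpha\beta}},\quad b=\max_{\mathbb K}\frac{\|B\|}{\sqrt{\alpha\beta}},$$

and set

$$C=1+a+b+\frac{(1+b)(1+a+b^2)}{2\sigma},\qquad q=\Big(1+\frac{2\mu}{C^2}\Big)^{-1/2}<1.\tag{6}$$

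**Lemma 2.** *Under Assumption 1, $\|M(\tilde x)M(x)\|_\Omega\le q$ for all $x,\tilde x\in\mathbb K$.*

*Proof.* Take $\Omega=I$. Let $\xi_1=M(x)\xi_0$ and $\xi_2=M(\tilde x)\xi_1$, and put $y=(\xi_0+\xi_1)/2$ and $\tilde y=(\xi_1+\xi_2)/2$. Denote the blocks at $x$ by $A,B$ and those at $\tilde x$ by $\tilde A,\tilde B$. By (5),

$$\xi_1=y-F'(x)y=\tilde y+F'(\tilde x)\tilde y.$$

In block form, the second equality reads

$$(I-A)y_1-By_2=(I+\tilde A)\tilde y_1+\tilde B\tilde y_2,\qquad y_2+B^Ty_1=\tilde y_2-\tilde B^T\tilde y_1.$$

Eliminating $\tilde y_2$, we get

$$(B+\tilde B)y_2=(I-A-\tilde BB^T)y_1-(I+\tilde A+\tilde B\tilde B^T)\tilde y_1.$$

Since $B(\cdot)$ is affine, $B+\tilde B$ is twice its value at the midpoint of $x$ and $\tilde x$, which lies in $\mathbb K$. With $s=\|y_1\|+\|\tilde y_1\|$, it follows that $2\sigma\|y_2\|\le(1+a+b^2)s$. Therefore

$$\|\xi_2\|\le\|\xi_1\|\le(1+a+b)\|y_1\|+(1+b)\|y_2\|\le Cs.$$

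Applying the last formula of (5) twice gives

$$\|\xi_0\|^2-\|\xi_2\|^2\ge4\mu\big(\|y_1\|^2+\|\tilde y_1\|^2\big)\ge2\mu s^2\ge\frac{2\mu}{C^2}\|\xi_2\|^2.$$

This is the assertion. ∎

Taking $\tilde x=x$ recovers the known fact that $\rho(M(x))<1$ [4]. Equivalently, the spectrum of $\Omega^{-1}F'(x)$ lies in $\mathbb C_+=\{z:\operatorname{Re}z>0\}$. In particular, $F'(x)$ is nonsingular on $\mathbb D$. By (3), $F$ then has at most one zero in $\mathbb D$.

## 3. The Newton-PGSS Method with One Sweep

Applying $l$ sweeps (4), starting from $d_0=0$, to the Newton equation gives the Newton-PGSS method in the closed form stated in [1]:

$$x_{k+1}=x_k-\big(I-M(x_k)^l\big)F'(x_k)^{-1}F(x_k).\tag{7}$$

We call it N-PGSS($l$). For $x\in\mathbb D$, put

$$V(x)=(\Omega+F'(x))^{-1}F(x),\qquad \Phi(x)=x-2V(x),\qquad g(x)=\|V(x)\|_\Omega.$$

Then N-PGSS(1) is the iteration $x_{k+1}=\Phi(x_k)$, and $2g(x_k)$ is its step length in the $\Omega$-norm.

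**Algorithm 1: N-PGSS(1).**

(1) Choose $x_0\in\mathbb D$ and $\alpha,\beta>0$.

(2) For $k=0,1,\dots$, solve $(\Omega+F'(x_k))d_k=-2F(x_k)$ and set $x_{k+1}=x_k+d_k$.

The next lemma says that the steps of this nonlinear method obey the linear PGSS recursion with no remainder.

**Lemma 3.** *Under Assumption 1, if $x$ and $x_+=\Phi(x)$ belong to $\mathbb D$, then*

$$V(x_+)=M(x_+)V(x),\qquad g(x_+)\le g(x).\tag{8}$$

*Proof.* Substitute $x_+-x=-2V(x)$ and $F(x)=(\Omega+F'(x))V(x)$ into (3). This gives

$$F(x_+)=(\Omega+F'(x))V(x)-\big(F'(x)+F'(x_+)\big)V(x)=(\Omega-F'(x_+))V(x).$$

Multiplying by $(\Omega+F'(x_+))^{-1}$ proves the identity. The inequality follows from Lemma 1. ∎

## 4. Nonlocal Convergence of the One-Sweep Method

We call an orbit *confined* if it is contained in a compact subset of $\mathbb D$. Passing to the convex hull, we may take this subset to be convex.

**Theorem 1.** *Let Assumption 1 hold, and let $\alpha,\beta>0$ be arbitrary. Suppose that the iterates of N-PGSS(1) lie in a compact convex set $\mathbb K\subset\mathbb D$. Then $F$ has exactly one zero $x_*$ in $\mathbb D$. With $q$ given by (6), we have, for all $k\ge0$,*

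$$g(x_{k+1})\le g(x_k),\qquad g(x_{k+2})\le q\,g(x_k),$$

$$\|x_k-x_*\|_\Omega\le\frac{4g(x_k)}{1-q}\le\frac{4q^{\lfloor k/2\rfloor}}{1-q}\,g(x_0).\tag{9}$$

*Proof.* Lemma 3 gives the first inequality, and also

$$V(x_{k+2})=M(x_{k+2})M(x_{k+1})V(x_k).$$

The second inequality now follows from Lemma 2. Consequently,

$$\sum_{j\ge k}\|x_{j+1}-x_j\|_\Omega=2\sum_{j\ge k}g(x_j)\le\frac{4g(x_k)}{1-q}.$$

So $x_k$ converges to a point $x_*\in\mathbb K$, and (9) holds. By continuity $V(x_*)=0$, that is, $F(x_*)=0$. Uniqueness was shown at the end of Section 2. ∎

The existence of a solution is a conclusion of the theorem, and $q$ involves no bound on $F''$ or $F(x_0)$.

**Remark 2.** Consider an inf-sup stable Galerkin discretization of the steady Navier–Stokes equations with viscosity $\nu$. Let the convection form $N$ satisfy $N(u;v,v)=0$. Then the quadratic form of $A$ at the velocity $u$ is $v\mapsto\nu\|\nabla v\|_{L^2}^2+N(v;u,v)$. Thus $\mathbb D$ can be taken to consist of all pairs of velocity and pressure for which the velocity satisfies the discrete energy stability criterion.

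**Remark 3.** The conclusion is stable under small nonquadratic perturbations. Take $\Omega=I$, and let $F$ be a $C^1$ map that satisfies (A1) and has affine $B$. Lemma 2 still holds. Suppose that on $\mathbb K$ the first equality in (3) holds up to an error of norm at most $\varepsilon\|y-x\|$. Since $\|(I+F')^{-1}\|\le1$, the identity in (8) holds up to an error of norm at most $2\varepsilon g(x)$. Hence

$$g(x_{k+1})\le(1+2\varepsilon)g(x_k),\qquad g(x_{k+2})\le(q+4\varepsilon+4\varepsilon^2)g(x_k).$$

Orbits in $\mathbb K$ therefore still converge to a zero if $q+4\varepsilon+4\varepsilon^2<1$.

## 5. Semilocal Convergence of the One-Sweep Method

We now give conditions under which the orbit is confined. The first resembles the level set hypothesis used for damped Newton methods [8], but no damping is needed.

**Theorem 2.** *Let Assumption 1 hold. Let $c>0$, and let $\mathbb U$ be a connected component of $\{x\in\mathbb D:g(x)<c\}$ whose closure is a compact subset of $\mathbb D$.*

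*(a) If $\mathbb U$ contains a zero $x_*$ of $F$, then $\Phi(\mathbb U)\subset\mathbb U$, and N-PGSS(1) converges linearly to $x_*$ from every $x_0\in\mathbb U$.*

*(b) If $F'(x-V(x))$ is nonsingular for every $x\in\mathbb U$, then $\mathbb U$ contains a zero of $F$.*

*Proof.* Being a component of an open set, $\mathbb U$ is open, and it contains every point of $\overline{\mathbb U}$ at which $g<c$.

(a) The set $Z=\{x\in\mathbb U:\Phi(x)\in\mathbb U\}$ is open and contains $x_*$. Let $x\in\mathbb U$ be a limit of points of $Z$. Then $\Phi(x)\in\overline{\mathbb U}\subset\mathbb D$, so Lemma 3 gives $g(\Phi(x))\le g(x)<c$. Thus $x\in Z$, and $Z$ is closed in $\mathbb U$. By connectedness, $Z=\mathbb U$. Theorem 1 now applies with $\mathbb K$ equal to the convex hull of $\overline{\mathbb U}$.

(b) Differentiating $(\Omega+F'(x))V(x)=F(x)$ in the direction $\xi$ gives

$$(\Omega+F'(x))V'(x)\xi=F'(x)\xi-F''(V(x),\xi)=F'(x-V(x))\xi.$$

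So $V'$ is nonsingular on $\mathbb U$. The minimum of $g$ over $\overline{\mathbb U}$ is less than $c$, and is therefore attained at some $x\in\mathbb U$. At that point $0=\nabla(g^2)=2V'(x)^T\Omega V(x)$, whence $V(x)=0$. ∎

This yields a criterion of Kantorovich type.

**Corollary 1.** *Let Assumption 1 hold and let $x_0\in\mathbb D$. Suppose that the scaled system satisfies*

$$\|\hat F'(\hat x_0)^{-1}\|\le\gamma,\qquad\|\hat F(\hat x_0)\|<\delta,\qquad\|\hat F''(\xi,\tilde\xi)\|\le L\|\xi\|\|\tilde\xi\|\quad\text{for all }\xi,\tilde\xi.$$

*Suppose also that $h=\gamma^2L\delta\le1/4$ and that $\mathbb D$ contains the ball $\{x:\|x-x_0\|_\Omega\le5\gamma\delta\}$. Then N-PGSS(1) stays in this ball and converges linearly to a zero of $F$.*

*Proof.* Take $\Omega=I$. Put $\eta=\gamma\delta$, $s=\gamma/\sqrt{1+\gamma^2}$ and $c=\eta\sqrt{1-s^2}$, so that $\gamma c=\eta s$. Since $\xi^TF'(x_0)\xi\ge0$, we have

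$$\|(I+F'(x_0))\xi\|^2\ge(1+\gamma^{-2})\|\xi\|^2.$$

Hence $g(x_0)<c$. Let $\mathbb U$ be the component of $\{x\in\mathbb D:g(x)<c\}$ that contains $x_0$.

For $x\in\mathbb U$, write $V=V(x)$ and $y=x-V-x_0$. Expanding $F(x-V)$ about $x_0$ and about $x$ gives

$$F(x_0)+F'(x_0)y+\tfrac12F''(y,y)=V+\tfrac12F''(V,V).$$

After multiplying by $F'(x_0)^{-1}$, we see that $t=\|y\|/\eta$ satisfies

$$t<1+s+\tfrac h2(1-s^2)+\tfrac h2t^2\le2+\tfrac18t^2.$$

This excludes $t=4$. Since $t$ is continuous on the connected set $\mathbb U$ and $t<1$ at $x_0$, we have $t<4$ on $\mathbb U$. Therefore $\|x-x_0\|<4\eta+c<5\eta$, and $\overline{\mathbb U}$ is a compact subset of $\mathbb D$.

Moreover, $\gamma\|F'(x-V)-F'(x_0)\|\le ht<1$, so $F'(x-V)$ is nonsingular by the Banach lemma. Parts (b) and (a) of Theorem 2 complete the proof. ∎

For $\alpha=\beta$, the hypotheses can be checked on $F$ itself in the Euclidean norm, since a common scaling of the shifts changes neither $h$ nor the ball.

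## 6. Other Inner Solvers and the Modified Newton-PGSS Method

We call a function $R$ *admissible* if it is holomorphic on $\mathbb C_+$, real on $(0,\infty)$, and satisfies $|R|<1$ on $\mathbb C_+$. For such $R$, the matrix $R(\Omega^{-1}F'(x))$ is real and has spectral radius less than one for all $x\in\mathbb D$ and all positive shifts. It is thus the error propagator of an unconditionally convergent inner solver. The corresponding *Newton-$R$ method* is

$$x_{k+1}=x_k-\big(I-R(\Omega^{-1}F'(x_k))\big)F'(x_k)^{-1}F(x_k).\tag{10}$$

This class contains the following methods.

| Method | $R(z)$ |
|---|---|
| N-PGSS($l$) | $\big((1-z)/(1+z)\big)^l$ |
| Newton's method | $0$ |
| Pseudo-transient continuation with a fixed step | $1/(1+z)$ |
| Exponential Rosenbrock–Euler iteration | $e^{-z}$ |

We define the *effective shift* $\kappa$ by

$$\kappa(z)=z\,\frac{1+R(z)}{1-R(z)},\qquad\text{so that}\qquad\frac{1-R(z)}{z}=\frac2{\kappa(z)+z}.\tag{11}$$

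**Lemma 4.** *For admissible $R$, the function $\kappa$ is positive and nondecreasing on $(0,\infty)$.*

*Proof.* The function $\psi=(1+R)/(1-R)$ maps $\mathbb C_+$ into itself and is positive on $(0,\infty)$. The Schwarz–Pick inequality for the half-plane states that $|\psi'(z)|\le\operatorname{Re}\psi(z)/\operatorname{Re}z$. Hence $\kappa'(z)=\psi(z)+z\psi'(z)\ge0$ for $z>0$. ∎

All our counterexamples have the form

$$F_f(\zeta,v,w)=\big(\alpha f(\zeta),\ v+w,\ -v\big),\qquad\zeta\in\mathbb R^d,\quad v,w\in\mathbb R.\tag{12}$$

Here $n=d+1$, $m=1$, $A=\operatorname{diag}(\alpha f'(\zeta),1)$, and $B$ is the last unit vector. Condition (A1) holds over any open convex set on which $f'$ is positive definite. The subspace $v=w=0$ is invariant under (10), and on it the method is the map

$$\phi(\zeta)=\zeta-\big(I-R(f'(\zeta))\big)f'(\zeta)^{-1}f(\zeta).$$

Identify $\mathbb R^2$ with $\mathbb C$ and, for $\lambda>0$, let

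$$f_\lambda(\zeta)=\lambda\big(\zeta+\tfrac12\bar\zeta^{\,2}\big).$$

This is the gradient of the Hénon–Heiles potential $\lambda(|\zeta|^2/2+\operatorname{Re}\zeta^3/6)$. Its derivative $f_\lambda'(\zeta)\xi=\lambda(\xi+\bar\zeta\bar\xi)$ is symmetric, with eigenvalues $\lambda(1\pm|\zeta|)$. So $F_{f_\lambda}$ satisfies Assumption 1 on $\mathbb D=\{|\zeta|<1\}\times\mathbb R^2$.

**Lemma 5.** *Let $R$ be admissible, and put*

$$\Xi(z_1,z_2)=3(z_1-z_2)\big(\kappa(z_1)-\kappa(z_2)\big)-4z_1z_2-12\kappa(z_1)\kappa(z_2).\tag{13}$$

*Suppose that $\Xi(\lambda(1+t),\lambda(1-t))=0$ for some $\lambda>0$ and $t\in(0,1)$. Then the Newton-$R$ method for $F_{f_\lambda}$ has a 3-cycle with $|\zeta|=t$ and $v=w=0$.*

*Proof.* Write $z_1=\lambda(1+t)$, $z_2=\lambda(1-t)$ and $\kappa_i=\kappa(z_i)$. Let $\zeta=te^{i\vartheta}$. Then $e_1=e^{-i\vartheta/2}$ and $e_2=ie_1$ are orthonormal eigenvectors of $f_\lambda'(\zeta)$ for $z_1$ and $z_2$, and

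$$\zeta=t\big(\cos\tfrac{3\vartheta}2\,e_1+\sin\tfrac{3\vartheta}2\,e_2\big).$$

Since $f_\lambda(\zeta)=\frac12(\lambda I+f_\lambda'(\zeta))\zeta$, formula (11) gives

$$\phi(\zeta)=t\big(\rho_1\cos\tfrac{3\vartheta}2\,e_1+\rho_2\sin\tfrac{3\vartheta}2\,e_2\big),\qquad\rho_i=\frac{\kappa_i-\lambda}{\kappa_i+z_i}.\tag{14}$$

Put $a_i=\rho_i+\frac12$. Using $2\lambda=z_1+z_2$, we find

$$a_1=\frac{3\kappa_1-z_2}{2(\kappa_1+z_1)},\qquad a_2=\frac{3\kappa_2-z_1}{2(\kappa_2+z_2)},\qquad a_1a_2+\frac34=\frac{-\Xi(z_1,z_2)}{4(\kappa_1+z_1)(\kappa_2+z_2)}.$$

By hypothesis, $a_1a_2=-3/4$. The numbers $a_1$ and $a_2$ thus have opposite signs, and we can choose $\vartheta$ so that $s=\cos^2(3\vartheta/2)$ satisfies

$$sa_1+(1-s)a_2=0.$$

From $a_i^2=(a_1+a_2)a_i-a_1a_2$ we then obtain $sa_1^2+(1-s)a_2^2=3/4$. Therefore

$$s\rho_1+(1-s)\rho_2=-\tfrac12,\qquad s\rho_1^2+(1-s)\rho_2^2=1.$$

By (14), $\phi(\zeta)$ has the same length as $\zeta$ and makes the angle $2\pi/3$ with it. So $\phi(\zeta)=\omega\zeta$ for a primitive cube root of unity $\omega$.

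Finally, $f_\lambda$ commutes with the rotation by $\omega$, and hence so does $\phi$. The orbit of $\zeta$ is therefore $\zeta,\omega\zeta,\omega^2\zeta,\zeta,\dots$ ∎

**Theorem 3.** *Fix $\alpha,\beta>0$ and an admissible function $R$. The following statements are equivalent.*

*(i) For every system satisfying Assumption 1, every confined orbit of the Newton-$R$ method converges.*

*(ii) For no system satisfying Assumption 1 with $n=3$ and $m=1$ does the Newton-$R$ method have a 3-cycle in $\mathbb D$.*

*(iii) $R(z)=(\kappa_0-z)/(\kappa_0+z)$ for a constant $\kappa_0>0$. That is, the method is N-PGSS(1) with shifts $\kappa_0\alpha$ and $\kappa_0\beta$.*

*Proof.* Theorem 1 shows that (iii) implies (i), and (i) clearly implies (ii).

Suppose that (iii) fails. By (11) and the identity theorem, $\kappa$ is not constant on $(0,\infty)$. By Lemma 4, there is $z_0>0$ with $\kappa(z_0)>\kappa(0+)$. Fix $z_2\in(0,z_0)$ so small that $\kappa_2=\kappa(z_2)$ satisfies

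$$\epsilon:=3\kappa(z_0)-3\kappa_2-4z_2>0.$$

For $z_1\ge\max\{z_0,\ z_2+4\kappa_2\}$, the monotonicity of $\kappa$ gives

$$\begin{aligned}\Xi(z_1,z_2)&=\kappa(z_1)(3z_1-3z_2-12\kappa_2)-z_1(3\kappa_2+4z_2)+3z_2\kappa_2\\&\ge\epsilon z_1-\kappa(z_0)(3z_2+12\kappa_2).\end{aligned}$$

The right-hand side is positive for large $z_1$, whereas $\Xi(z_2,z_2)<0$. Hence $\Xi(z_1,z_2)=0$ for some $z_1>z_2$. Lemma 5, with $\lambda=(z_1+z_2)/2$ and $t=(z_1-z_2)/(z_1+z_2)$, shows that (ii) fails. ∎

For $l\ge2$, the function $((1-z)/(1+z))^l$ has a multiple zero at $z=1$, so it is not of the form (iii). Thus Theorem 1 fails for N-PGSS($l$) for every $l\ge2$ and every pair of shifts.

The modified Newton-PGSS method of [1] uses each Jacobian twice, with inner counts $l_k,m_k\ge1$:

$$\begin{aligned}y_k&=x_k-\big(I-M(x_k)^{l_k}\big)F'(x_k)^{-1}F(x_k),\\x_{k+1}&=y_k-\big(I-M(x_k)^{m_k}\big)F'(x_k)^{-1}F(y_k).\end{aligned}$$

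It is not of the form (10). However, it inherits the well-known extraneous fixed points of the two-step Newton method with a frozen derivative.

**Proposition 1.** *For all $\alpha,\beta>0$, there are a system satisfying Assumption 1 and a point $x_0\in\mathbb D$ with $F(x_0)\ne0$ such that $y_k\in\mathbb D$ and $x_k=x_0$ for all $k$, whatever the inner counts.*

*Proof.* In (12), take $d=1$, $f(\zeta)=(\zeta^2-5)/2$ on $\zeta>0$, and $x_0=(1,0,0)$. Since $f'(1)=1$, the $\zeta$-block of $M(x_0)$ vanishes. The two half steps give $1-f(1)=3$ and $3-f(3)=1$. ∎

## 7. Examples

The examples are exact and hold for all $\alpha,\beta>0$.

**Example 1 (one system for all inner counts).** Take $F=F_{f_\lambda}$ with $\lambda=3/2$ and $\mathbb D=\{|\zeta|<1\}\times\mathbb R^2$.

For $l=1$ we have $\kappa\equiv1$, and (14) gives $|\rho_i|=1/(2+2z_i)<1/2$. Hence $|\phi(\zeta)|\le|\zeta|/2$ on the unit disc. The variables $(v,w)$ independently follow a convergent linear PGSS iteration. So N-PGSS(1) converges to the solution $0$ from every point of $\mathbb D$.

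For $l\ge2$, formula (11) gives

$$\kappa(0+)=\frac1l,\qquad\kappa(3)=3\,\frac{1+(-1/2)^l}{1-(-1/2)^l}\ge\frac73.$$

The function $t\mapsto\Xi(\frac32(1+t),\frac32(1-t))$ is negative at $t=0$. As $t\to1$, it tends to

$$\kappa(3)\Big(9-\frac{12}l\Big)-\frac9l\ge7-\frac92>0.$$

By Lemma 5, N-PGSS($l$) has a 3-cycle in $\mathbb D$ for every $l\ge2$.

For Newton's method, $\kappa(z)=z$. The equation $\Xi=0$ becomes $12t^2=16(1-t^2)$, so there is a 3-cycle with $|\zeta|=2/\sqrt7$.

The cycles of N-PGSS($l$) also occur when the inner iteration is stopped by the usual test $\|F(x_k)+F'(x_k)d\|\le\eta\|F(x_k)\|$, for a suitable $\eta\in(0,1)$. Indeed, the relative inner residuals decrease strictly with the number of sweeps, and by symmetry they are the same at the three points of the cycle. It suffices to let $\eta$ be their value after $l$ sweeps.

**Example 2 (Theorem 1 fails for cubic systems).** In (12), take $d=1$ and $f(\zeta)=2\zeta-\zeta^3/2$ on $\zeta^2<4/3$. Condition (A1) holds. Since $f(\pm1)=\pm3/2$ and $f'(\pm1)=1/2$, N-PGSS(1) has the 2-cycle $\zeta=\pm1$.

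**Example 3 (semidefiniteness along the orbit is not enough).** In (12), take $d=2$ and

$$f(\zeta)=(1-i\sqrt3)\zeta+\tfrac12\bar\zeta^{\,2}.$$

The symmetric part of $f'(\zeta)$ has eigenvalues $1\pm|\zeta|$. So Assumption 1 holds over the unit disc, which contains the zero $\zeta=0$. For $\omega=e^{2\pi i/3}$, we compute

$$(I+f'(1))(\omega-1)=-3+2\sqrt3\,i=-2f(1).$$

By rotational symmetry, $1,\omega,\omega^2$ is a 3-cycle of N-PGSS(1). It lies on the boundary of $\mathbb D$, where $A$ is positive semidefinite.

## 8. Conclusions

For quadratic systems with saddle point Jacobians, the steps of Newton-PGSS with one inner sweep satisfy the linear PGSS recursion exactly. As a result, every orbit confined to a compact subset of $\mathbb D$ converges linearly, for all positive shifts. A level set condition or a Kantorovich-type condition guarantees confinement. No other admissible inner solver has this convergence property, and neither does the modified Newton-PGSS method. More accurate inner solves speed up convergence near a solution, but they lose this nonlocal guarantee.

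Two questions remain open. We have not shown that cycles for $l\ge2$ can be attracting, and we do not know the best constant in Corollary 1.
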